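\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\band}{\mathcal{B}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\lap}{\mathbf{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{defn}{Definition}

\title{Sharp Interpretable Stability Bounds for\\ All Continuous Spectral Graph Filters}
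\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral graph filters are routinely applied to graphs whose edges are unreliable. Common filters are known to be stable when the edited edges have high-degree endpoints and are spread over the graph, but the existing bounds are one-sided and do not say how much these two properties are worth. In this paper we determine the worst-case output change of every continuous filter of the normalised Laplacian, up to absolute constants, in terms of one statistic for the endpoint degrees and one for the spatial concentration of the edits. Degree-preserving rewiring of simple regular graphs attains the bound. The answer shows that spread-out edits act at full strength only near the middle of the spectrum. For a single edit in a graph of minimum degree $d$ we obtain a closed formula, and any number of edits three hops apart can exceed it by at most a factor $O(\log d)$. For such edits, $K\ge2$ rounds of graph convolution change by order $\min\{1,d^{-3/2}+K/d^2\}$ in the worst case, where the known bound is $K/d$, and no non-constant filter has a better rate than $d^{-3/2}$.
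\end{abstract}

\section{Introduction}
A spectral graph filter processes a signal on the nodes of a graph by applying a function $g$ to a matrix representing the graph, usually the normalised Laplacian $\lap$. Such filters underlie denoising and diffusion in graph signal processing \cite{shuman} and the layers of graph convolutional networks \cite{kipf,wu}. Since the edges of a real graph may be noisy or manipulated, one would like to know how far the output can move when edges are added and deleted, and to read the answer from the structure of the edits.

Kenlay, Thanou and Dong \cite{ktd} posed this question and identified two relevant properties: the degrees of the endpoints of the edited edges, and how concentrated the edits are. Their argument has two steps. The change in $g(\lap)$ is bounded by a constant times the change in $\lap$, and the change in $\lap$ is bounded by degree statistics. They observe that the result can be loose, and they leave open which filters admit the first step. It has thus remained unknown how large the change can actually be for a given filter, given degrees and a given concentration.

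In this work we answer that question up to absolute constants. Let $\eps$ bound the fraction of edges edited at any node. Let $\rho$ bound the probability that two steps of the random walk lead from an endpoint of an edit to an endpoint of an edit. We show that two effects account for the worst case. At distance $t\ge\sqrt\rho$ from the middle frequency $\lambda=1$, the edits act like an arbitrary matrix perturbation of size $\eps\rho/t^2$. They also mix these frequencies with the middle one by an amount $\eps\sqrt\rho/t^2$. At the low frequencies, where most filters are steepest, the effective perturbation is therefore $\eps\rho$. The change in $\lap$ can be of order $\eps$, so an argument that uses only its norm cannot detect this gain.

Our study makes three contributions. First, we prove matching upper and lower bounds for every continuous filter (Theorem~\ref{thm:main}). The constants are independent of the filter, the graph and its size. The case $\rho=1$ characterises the linearly stable filters. Second, we show that the worst effect of one edit on a graph of minimum degree at least $d$ has the order of
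\begin{equation}\label{eq:single}
\sup_{\lambda,\mu\in[0,2]}\frac{|g(\lambda)-g(\mu)|}{1+d\,|\lambda-\mu|\sqrt{1+d(1-\lambda)^2}\sqrt{1+d(1-\mu)^2}},
\end{equation}
and that arbitrarily many scattered edits are worse by at most a factor $O(\log d)$ (Theorems~\ref{thm:single} and~\ref{thm:scattered}). Third, we derive the sharp rates for standard filters and for deep graph convolutional networks. For scattered edits these improve the known bounds by factors as large as $d$.

\section{Related work}
\subsection{Stability of graph filters}
Levie et al.\ \cite{levie} bound the change of filters in the Cayley smoothness space linearly in the change of the shift operator. Gama et al.\ \cite{gama} study a relative perturbation model, for which the relevant quantity is $\sup|\lambda g'(\lambda)|$. Their condition depends on the frequency, as ours does. There the dependence comes from the assumed form of the perturbation, and the bound has a term that grows with the number of nodes. Here it is derived from the positions of the edits.

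Nguyen et al.\ \cite{nguyen} bound the change of low-pass filters under extensive rewiring by the change in the bottom eigenpairs. First-order formulas for the effect of an edge on eigenvalues or eigenvectors appear in \cite{ceci,albright} and are applied to neural networks in \cite{testa}. Zhang et al.\ \cite{zhang} replace the worst-case signal by a random one, and express the expected output change through the change of the filter matrix.

The closest works are \cite{ktd} and its precursor on rewiring \cite{ktd2}. We take from them the problem and the two structural properties. For rewiring of a regular graph their bound is $C_g\eps$, where $C_g$ is a stability constant of the filter. It depends on concentration only through the number of edits at a single node. To our knowledge, no earlier structural bound comes with a matching lower bound for each filter.

\subsection{Functions of perturbed matrices}
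A Lipschitz function need not be Lipschitz on symmetric matrices uniformly in the dimension, an example being $|x|$ \cite{kato}. The appropriate notion is the operator modulus of continuity, studied by Aleksandrov and Peller \cite{ap10,ap11}. We use their estimate~\eqref{eq:ap} and their comparison of differences with commutators, which we reprove in Lemma~\ref{lem:comm}. Our proofs also use the Sylvester equation argument of Davis and Kahan \cite{dk}, a fixed-point construction of invariant subspaces in the style of Stewart \cite{stewart}, equitable partitions \cite{godsil}, and a finite version of the Gaussian action of an orthogonal representation \cite{kechris}.

\section{Preliminaries and problem formulation}
Graphs are finite, simple and undirected. They have no isolated nodes but need not be connected. A graph $\G$ has adjacency matrix $\A$, degrees $d_u$ and degree matrix $\D$. We put $\N=\D^{-1/2}\A\D^{-1/2}$ and $\lap=\I-\N$. A perturbed graph $\G_p$ has the same nodes, and its matrices carry the subscript $p$. The error matrix is $\E=\N_p-\N$. We write $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_F$ for the Frobenius norm. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. When this notation occurs in a hypothesis, the constants in the conclusion may depend on those in the hypothesis.

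A filter is a continuous function $g:[0,2]\to\R$. As in \cite{ktd} we study the \emph{filter distance} $\norm{g(\lap)-g(\lap_p)}$, the largest output change over unit signals. We centre the filter by setting
\[
f(x)=g(1-x)-g(1),\qquad x\in[-1,1].
\]
Then $f(0)=0$, and the filter distance equals $\norm{f(\N)-f(\N_p)}$.

An \emph{edit} is an added or deleted edge, and its endpoints are \emph{touched}. Let $r_u$ be the number of edits at $u$, and let $s_v$ be the number of touched neighbours of $v$ in $\G$.

\begin{defn}
Let $0<\eps\le1/2$ and $\eps^2\le\rho\le1$. A perturbation has type $(\eps,\rho)$ if every touched node $u$ satisfies
\[
\frac{r_u}{d_u}\le\eps,\qquad \frac1{d_u}\sum_{v\sim u}\frac{s_v}{d_v}\le\rho,
\]
with degrees and neighbours taken in $\G$. The supremum of the filter distance over all graphs and all perturbations of this type is denoted by $\W_g(\eps,\rho)$.
\end{defn}

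Throughout, $(\eps,\rho)$ lies in this range and $\sigma=\sqrt\rho$. The floor $\eps^2$ is the probability of using two edited edges in succession when every touched node loses a fraction $\eps$ of its edges. As an example, suppose that all degrees are at least $d$, and that $r_u\le r$ and $s_v\le k$ everywhere, with $1\le r\le k\le d/2$. Then the perturbation has type $(r/d,k/d)$. The total number of edits is unrestricted. Our goal is to determine $\W_g$.

For a closed interval $I\subseteq[-1,1]$, the \emph{operator modulus of continuity} of $f$ is
\[
\Omega_I(\delta)=\sup\norm{f(X)-f(Y)},
\]
taken over real symmetric matrices of any common size with spectra in $I$ and $\norm{X-Y}\le\delta$. Restricting to $1\times1$ matrices gives the ordinary modulus $\omega_I(\delta)$. Subdividing the segment from $X$ to $Y$ shows that $\Omega_I(C\delta)\le\lceil C\rceil\Omega_I(\delta)$, and likewise for $\omega_I$. We use this without comment. The estimate of Aleksandrov and Peller \cite[Eq.~(1.1)]{ap11}, applied to $f|_I$ extended by constants, reads
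\begin{equation}\label{eq:ap}
\Omega_I(\delta)\lesssim\delta\int_\delta^\infty\frac{\omega_I(s)}{s^2}\,ds .
\end{equation}
In particular $\Omega_I(\delta)\lesssim\omega_I(\delta)\log(2/\delta)$ for $\delta\le1$.

\section{Sharp bound on filter output change}
The quantity that governs stability is
\begin{equation}\label{eq:Phi}
\Phi_g(\eps,\rho)=\sup_{\sqrt\rho\le t\le1}\left\{\Omega_{[-t,t]}\Big(\frac{\eps\rho}{t^2}\Big)+\frac{\eps\sqrt\rho}{t^2}\max_{|x|\le t}|f(x)|\right\}.
\end{equation}
Let $\phi_g$ be the same expression with $\omega$ in place of $\Omega$. It involves only differences of values of $g$, and Eq.~\eqref{eq:ap} gives
\begin{equation}\label{eq:log}
\phi_g(\eps,\rho)\le\Phi_g(\eps,\rho)\lesssim\phi_g(\eps,\rho)\log(1/\eps).
\end{equation}
In this section we show that $\W_g\asymp\Phi_g$. All proofs are in the Appendix.

\subsection{Bounding the error matrix}
Let $\bP$ be the coordinate projection onto the touched nodes, and let $\bQ=\I-\bP$. The error matrix is concentrated on the touched nodes, and one multiplication by $\N$ shrinks any signal supported there.

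\begin{lemm}\label{lem:error}
A perturbation of type $(\eps,\rho)$ satisfies
\[
\norm{\N\bP}\le\sigma,\quad\norm{\N_p\bP}\le6\sigma,\quad\norm{\E}\le5\eps,\quad\norm{\bQ\E}\le\eps\sigma,\quad\bQ\E\bQ=0 .
\]
Consequently $\norm{\N^a\E\N_p^b}\le37\,\eps\sigma^{a+b}$ for $a,b\in\{0,1\}$.
\end{lemm}

\subsection{Bounding the filter distance}
The four inequalities at the end of Lemma~\ref{lem:error} are all that the upper bound needs.

\begin{prop}\label{prop:upper}
Let $X,Y$ be symmetric matrices of norm at most one such that $\norm{X^a(Y-X)Y^b}\lesssim\eps\sigma^{a+b}$ for $a,b\in\{0,1\}$. Then $\norm{f(X)-f(Y)}\lesssim\Phi_g(\eps,\rho)$. If $Y-X$ has rank at most four, $\Phi_g$ may be replaced by $\phi_g$.
\end{prop}

\subsection{Attaining the bound by edge rewiring}
Graph matrices are special, so one might expect graphs to be more stable than Proposition~\ref{prop:upper} suggests. We show that they are not, even when the degree is fixed. Call a triple of positive integers $(d,r,k)$ \emph{admissible} if $r$ and $d-k$ are even, $k\le10^{-4}d$, and $r^2\le(d-r)k$.

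\begin{prop}\label{prop:lower}
Let $(d,r,k)$ be admissible, with $r/d\asymp\eps$ and $k/d\asymp\rho$. There are $d$-regular graphs $\G,\G_p$ with
\[
\norm{g(\lap)-g(\lap_p)}\gtrsim\Phi_g(\eps,\rho)
\]
that differ only inside a node set $\V_0$. In both graphs, each node of $\V_0$ has $r$ neighbours in $\V_0$, and each other node has $k$ neighbours in $\V_0$.
\end{prop}

The proof reproduces an arbitrary pair of nearby matrices, with spectra in a given frequency band, on approximately invariant subspaces of the two graphs. Together the two propositions give the main result.

\begin{thm}\label{thm:main}
For every continuous filter $g$, all $0<\eps\le1/2$ and all $\eps^2\le\rho\le1$,
\[
\W_g(\eps,\rho)\asymp\Phi_g(\eps,\rho).
\]
For each integer $d\ge40000/\min\{\eps,\rho\}$, the same holds when both graphs are required to be $d$-regular.
\end{thm}

A non-empty perturbation of a $d$-regular graph forces $\eps,\rho\ge1/d$, so the condition on $d$ is necessary up to its constant.

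In \cite{ktd} a filter is called \emph{linearly stable} if $\norm{g(\lap)-g(\lap_p)}\le C\norm{\lap-\lap_p}$ for all pairs of graphs. It is \emph{operator Lipschitz} if this holds for all pairs of symmetric matrices with spectra in $[0,2]$. The case $\rho=1$ of Theorem~\ref{thm:main} identifies the two classes.

\begin{corr}\label{cor:linear}
A continuous filter is linearly stable with respect to the normalised Laplacian if and only if it is operator Lipschitz on $[0,2]$. The two optimal constants agree up to an absolute factor.
\end{corr}

\section{Single and scattered edits}
We now turn to the least concentrated perturbations. Fix an integer $d\ge2$, and let $\W_g^{\rm one}(d)$ be the supremum of the filter distance over single edits of graphs with minimum degree at least $d$. In this case the operator modulus drops out of the answer.

\begin{thm}\label{thm:single}
For every continuous filter and every $d\ge2$, the quantities $\W^{\rm one}_g(d)$, $\phi_g(1/d,1/d)$ and \eqref{eq:single} agree up to absolute constant factors.
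\end{thm}

For an integer $R\ge3$, call a perturbation \emph{$R$-scattered} if endpoints of different edits are at distance at least $R$ in $\G\cup\G_p$. Let $\W^R_g(d)$ be the supremum of the filter distance over $R$-scattered perturbations of graphs with minimum degree at least $d$.

\begin{thm}\label{thm:scattered}
For every continuous filter, $d\ge2$ and $R\ge3$,
\begin{gather*}
9^{-R}\,\Phi_g(1/d,1/d)\lesssim\W^R_g(d)\lesssim\Phi_g(1/d,1/d),\\
\W^{\rm one}_g(d)\le\W^R_g(d)\lesssim\W^{\rm one}_g(d)\log d .
\end{gather*}
\end{thm}

Thus three hops of separation already give nearly all the protection that separation can give. Moving the edits further apart, or keeping only one of them, improves the worst case by at most a factor $O(\log d)$.

\section{When are filters robust?}
\subsection{Polynomial and diffusion filters}
For $g(\lambda)=\sum_k\theta_k(1-\lambda)^k$, the stability constant of \cite{ktd} is $\sum_kk|\theta_k|$. Theorem~\ref{thm:main} reduces the contribution of every term with $k\ge2$.

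\begin{corr}\label{cor:diffusion}
Let $g(\lambda)=\sum_{k\ge0}\theta_k(1-\lambda)^k$ with $\sum_k|\theta_k|<\infty$. Then
\[
\W_g(\eps,\rho)\lesssim\eps|\theta_1|+\sum_{k\ge2}|\theta_k|\big(\eps\sqrt\rho+\min\{1,k\eps\rho\}\big).
\]
If all $\theta_k\ge0$, then
\[
\W_g(\eps,\rho)\asymp\phi_g(\eps,\rho)\asymp\eps\,|g'(1)|+\eps\sqrt\rho\,\big(g(0)-g(1)\big)+\big(g(0)-g(\eps\rho)\big).
\]
\end{corr}

Table~\ref{tab:rates} evaluates this formula. In the low-pass row the middle term is absorbed, because $2\sqrt\rho\le\alpha^{-1}+\alpha\rho$.

\begin{table}[ht]
\centering\small
\caption{Order of the worst-case filter distance for $\alpha,s\ge1$ and $K\ge2$. Every entry is to be capped at $1$. The last column holds for single and for scattered edits.}
\label{tab:rates}
\begin{tabular}{lcccc}\toprule
Filter & $g(\lambda)$ & Linear bound & Sharp, type $(\eps,\rho)$ & Sharp, degree $\ge d$\\\midrule
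One step & $1-\lambda$ & $\eps$ & $\eps$ & $1/d$\\
Monomial & $(1-\lambda)^K$ & $K\eps$ & $\eps(\sqrt\rho+K\rho)$ & $d^{-3/2}+K/d^2$\\
Low-pass & $(1+\alpha\lambda)^{-1}$ & $\alpha\eps$ & $\eps(\alpha^{-1}+\alpha\rho)$ & $1/(\alpha d)+\alpha/d^2$\\
Heat & $e^{-s\lambda}$ & $s\eps$ & $\eps(se^{-s}+\sqrt\rho+s\rho)$ & $se^{-s}/d+d^{-3/2}+s/d^2$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Smooth and rough filters}
\begin{corr}\label{cor:smooth}
If $g\in C^2[0,2]$, then every perturbation of type $(\eps,\rho)$ satisfies
\begin{equation}\label{eq:expansion}
\norm{g(\lap_p)-g(\lap)-g'(1)(\lap_p-\lap)}\lesssim\norm{g''}_\infty\,\eps\sqrt\rho .
\end{equation}
Moreover, let $\W(d)$ stand for $\W^{\rm one}_g(d)$ or $\W^R_g(d)$. The following hold as $d\to\infty$, with constants depending on $g$.
\begin{enumerate}
\item Every non-constant continuous filter has $\liminf d^{3/2}\W(d)>0$.
\item A non-constant $C^2$ filter has $\W(d)=\Theta(d^{-1})$ if $g'(1)\ne0$, and $\W(d)=\Theta(d^{-3/2})$ if $g'(1)=0$.
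\item Let $g$ be $C^2$ near $\lambda=1$ and let $0<\beta\le1/2$. Then $\W(d)=O(d^{-2\beta})$ if and only if $g$ is H\"older continuous with exponent $\beta$.
\end{enumerate}
\end{corr}

For instance, $\sqrt\lambda$ is not Lipschitz, yet under scattered edits it has the same rate $1/d$ as the Laplacian itself.

\subsection{Graph convolutional networks}
The monomial rate survives nonlinearities. Consider the network $H_k=\chi(\N H_{k-1}\Theta_k)$ for $1\le k\le K$. Here $\chi$ is a $1$-Lipschitz function with $\chi(0)=0$, applied entrywise, and we normalise so that $\norm{\Theta_k}\le1$ and $\norm{H_0}_F\le1$. The argument of \cite{ktd2} bounds the output change by $K\norm{\E}$.

\begin{prop}\label{prop:gcn}
For $K\ge2$, the supremum of the change of $H_K$ in Frobenius norm, over all such networks, inputs and perturbations of type $(\eps,\rho)$, is $\asymp\min\{1,\eps(\sqrt\rho+K\rho)\}$.
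\end{prop}

Scattered edits therefore need depth of order $d^2$ to change the output by a constant. The earlier guarantee ends at depth of order $d$.

\subsection{Interpretation of the bound}
A unit eigenvector $v$ of $\lap$ with eigenvalue $\lambda$ satisfies $(1-\lambda)\bP v=\bP\N v$. Its norm on the touched nodes is therefore at most $\sqrt\rho/t$, where $t=|1-\lambda|$. The edits couple two such eigenvectors with strength about $\eps(\sqrt\rho/t)^2$, which is the first term of Eq.~\eqref{eq:Phi}. An eigenvector with $\lambda\approx1$ can sit entirely on the touched nodes. It couples to $v$ with strength $\eps\sqrt\rho/t$ across a gap $t$, which gives the second term.

A filter meant to withstand spread-out edits should thus be flat at $\lambda=1$, and it can afford to be steep elsewhere. For the filter $(1+\lambda)^{-1}$ used in the experiments of \cite{ktd}, the stability constant is $1$, while Eq.~\eqref{eq:expansion} shows that the filter distance is $\frac14\norm{\E}+O(\eps\sqrt\rho)$.

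\section{Discussion}
We have determined how endpoint degrees and spatial concentration control the worst-case change of every continuous spectral filter. The results concern the worst graph of a given type, and a particular graph may be more stable. We have not optimised the absolute constants, which are large in the lower bounds, or the sizes of the extremal graphs. Natural next questions are the exact dependence on $R$ inside the logarithmic window of Theorem~\ref{thm:scattered}, and the gain available when a few nodes lose most of their edges but $\rho$ is small, a regime outside our range of parameters.

\begin{thebibliography}{99}\small
\bibitem{albright} C. Albright, K. P. Hadaway, A. Holcombe Pomerance, J. Jeffries, K. J. Lorenzen and A. K. Nix. On the edge derivative of the normalized Laplacian with applications to Kemeny's constant. arXiv:2211.01495, 2022.
\bibitem{ap10} A. B. Aleksandrov and V. V. Peller. Operator H\"older--Zygmund functions. \emph{Adv. Math.} 224, 2010.
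\bibitem{ap11} A. B. Aleksandrov and V. V. Peller. Estimates of operator moduli of continuity. \emph{J. Funct. Anal.} 261, 2011. arXiv:1104.3553.
\bibitem{ceci} E. Ceci and S. Barbarossa. Graph signal processing in the presence of topology uncertainties. \emph{IEEE Trans. Signal Process.} 68, 2020.
\bibitem{dk} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation III. \emph{SIAM J. Numer. Anal.} 7, 1970.
\bibitem{gama} F. Gama, J. Bruna and A. Ribeiro. Stability properties of graph neural networks. \emph{IEEE Trans. Signal Process.} 68, 2020.
\bibitem{godsil} C. Godsil and G. Royle. \emph{Algebraic Graph Theory}. Springer, 2001.
\bibitem{kato} T. Kato. Continuity of the map $S\mapsto|S|$ for linear operators. \emph{Proc. Japan Acad.} 49, 1973.
\bibitem{kechris} A. S. Kechris. \emph{Global Aspects of Ergodic Group Actions}. AMS, 2010.
\bibitem{ktd} H. Kenlay, D. Thanou and X. Dong. Interpretable stability bounds for spectral graph filters. \emph{ICML}, 2021. arXiv:2102.09587.
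\bibitem{ktd2} H. Kenlay, D. Thanou and X. Dong. On the stability of graph convolutional neural networks under edge rewiring. \emph{ICASSP}, 2021. arXiv:2010.13747.
\bibitem{kipf} T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
\bibitem{levie} R. Levie, E. Isufi and G. Kutyniok. On the transferability of spectral graph filters. \emph{SampTA}, 2019.
\bibitem{nguyen} H.-S. Nguyen, Y. He and H.-T. Wai. On the stability of low pass graph filter with a large number of edge rewires. arXiv:2110.07234, 2021.
\bibitem{shuman} D. I. Shuman, S. K. Narang, P. Frossard, A. Ortega and P. Vandergheynst. The emerging field of signal processing on graphs. \emph{IEEE Signal Process. Mag.} 30, 2013.
\bibitem{stewart} G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Review} 15, 1973.
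\bibitem{testa} L. Testa, C. Battiloro, S. Sardellitti and S. Barbarossa. Stability of graph convolutional neural networks through the lens of small perturbation analysis. arXiv:2312.12934, 2023.
\bibitem{villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{wu} F. Wu, A. Souza, T. Zhang, C. Fifty, T. Yu and K. Weinberger. Simplifying graph convolutional networks. \emph{ICML}, 2019.
\bibitem{zhang} N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu and X. Dong. On the stability of graph convolutional neural networks: a probabilistic perspective. \emph{NeurIPS}, 2025. arXiv:2506.01213.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:error}}
The matrix $\bP\N^2\bP$ is similar to $\bP(\D^{-1}\A)^2\bP$, which is non-negative with row sums at most $\rho$. Hence $\norm{\N\bP}\le\sigma$. In the same way, $\B=\D^{-1/2}(\A_p-\A)\D^{-1/2}$ has norm at most $\eps$. Put $\J=\D^{1/2}\D_p^{-1/2}$. Each degree changes by a factor in $[1-\eps,1+\eps]$ and $\eps\le1/2$, so $\norm{\J-\I}\le\eps$ and $\norm{\J}\le\sqrt2$. We have
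\begin{equation}\label{eq:J}
\N_p=\J(\N+\B)\J,\qquad \E=(\J-\I)\N\J+\N(\J-\I)+\J\B\J .
\end{equation}
Thus $\norm{\E}\le5\eps$, and $\norm{\N_p\bP}\le\sigma+5\eps\le6\sigma$. Since $\J\bQ=\bQ$ and $\B\bQ=0$, we get $\E\bQ=(\J-\I)\bP\N\bQ$. This gives $\bQ\E\bQ=0$ and $\norm{\bQ\E}\le\eps\sigma$. Finally, $\E=\bP\E+\bQ\E\bP$ and its transpose give
\[
\norm{\N\E}\le6\eps\sigma,\qquad\norm{\E\N_p}\le31\eps\sigma,\qquad\norm{\N\E\N_p}\le\sigma\cdot31\eps\sigma+\eps\sigma\cdot6\sigma .\qquad\qed
\]

\subsection{Proof of Proposition \ref{prop:upper}}
\begin{lemm}\label{lem:comm}
Let $X,Y$ be symmetric matrices, possibly of different sizes, with spectra in $I$. If $\norm{Z}\le1$ and $\norm{XZ-ZY}\le\delta$, then $\norm{f(X)Z-Zf(Y)}\le2\Omega_I(\delta)$. If $XZ-ZY$ has rank at most four, the bound $6\omega_I(\delta)$ also holds.
\end{lemm}
\begin{proof}
The first claim follows \cite{ap10}. Put $S=X\oplus Y$ and $K=\frac12\left(\begin{smallmatrix}0&Z\\-Z^T&0\end{smallmatrix}\right)$, so that $\norm K\le1/2$ and $\norm{[S,K]}\le\delta/2$. The matrices $O_\pm=(\I+K^2)^{1/2}\pm K$ are orthogonal. The binomial series gives
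\[
\norm{[S,(\I+K^2)^{1/2}]}\le\norm K\,(1-\norm K^2)^{-1/2}\,\norm{[S,K]}\le\delta/2 .
\]
Hence $\norm{S-O_\pm SO_\pm^T}\le\delta$, and so $\norm{[f(S),O_\pm]}\le\Omega_I(\delta)$. Subtracting gives $\norm{f(X)Z-Zf(Y)}=\norm{[f(S),2K]}\le2\Omega_I(\delta)$.

For the second claim, let $h$ interpolate $f$ linearly on a uniform grid in $I$ with mesh in $[\delta/2,\delta]$. If $|I|\le\delta$, let $h$ be a constant value of $f$ instead. Then $|f-h|\le\omega_I(\delta)$, and $h$ has Lipschitz constant at most $2\omega_I(\delta)/\delta$. Comparing entries in eigenbases of $X$ and $Y$, and using $\norm{XZ-ZY}_F\le2\delta$, gives $\norm{h(X)Z-Zh(Y)}_F\le4\omega_I(\delta)$.
\end{proof}

For $0<\tau\le1$ define the bands $\band_0=[-\tau,\tau]$, $\band_j=(2^{j-1}\tau,2^j\tau]$ and $\band_{-j}=-\band_j$ for $j\ge1$. For each $j$ such that $\band_j$ meets $[-1,1]$, let $I_j$ be the closure of $(\band_{j-1}\cup\band_j\cup\band_{j+1})\cap[-1,1]$. For $\eta>0$ put
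\[
\mu=\sup_{|x|\le1}\frac{|f(x)|}{\max\{\tau,|x|\}^2},\qquad\Psi(\eta,\tau)=\max_j\Omega_{I_j}(4^{-|j|}\eta)+\eta\tau\mu .
\]
Let $\psi$ be the same expression with $\omega$ in place of $\Omega$.

\begin{lemm}\label{lem:bands}
Let $X,Y$ be symmetric, of norm at most one, with $\norm{X^a(Y-X)Y^b}\lesssim\eta\tau^{a+b}$ for $a,b\in\{0,1\}$. Then $\norm{f(X)-f(Y)}\lesssim\Psi(\eta,\tau)$. If $Y-X$ has rank at most four, $\Psi$ may be replaced by $\psi$.
\end{lemm}
\begin{proof}
Put $E=Y-X$, and let $P_j,P'_j$ be the spectral projections of $X,Y$ for $\band_j$. Since $|x|\ge2^{|j|-1}\tau$ on $\band_j$ for $j\ne0$, the hypothesis gives
\[
\norm{P_iEP'_j}\lesssim\eta\,2^{-|i|-|j|},\qquad\norm{XEP'_j}\lesssim\eta\tau\,2^{-|j|}.
\]
We split $f(X)-f(Y)$ into the blocks $P_i(f(X)-f(Y))P'_j$.

\emph{Blocks with $|i-j|\le1$.} Apply Lemma~\ref{lem:comm} to the restrictions of $X,Y$ to the ranges of $P_i,P'_j$, with $Z=P_iP'_j$. Since $XZ-ZY=-P_iEP'_j$, the block has norm $\lesssim\Omega_{I_j}(4^{-|j|}\eta)$, with $\omega$ in place of $\Omega$ in the low-rank case. These blocks form three block diagonals, so their sum has at most three times the largest of their norms.

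\emph{Blocks with $|i-j|\ge2$.} Fix $j$, and let $m$ and $h$ be the midpoint and half-length of $\band_j$. Then $|m|\le3h$ and $\tau\le2h$. Let $\Pi$ be any sum of distinct $P_i$ with $|i|\ge|j|$ and $|i-j|\ge2$. On the corresponding bands,
\[
|x|\ge2h,\qquad|x-m|\ge2h,\qquad|x|\le\tfrac52|x-m| .
\]
Put $Z=\Pi P'_j$ and $\zeta=\norm{X(X-m)Z}$. From
\[
X(X-m)Z=XZ(Y-m)-\Pi XEP'_j
\]
and $\norm{XZ(Y-m)}\le h\norm{XZ}\le\zeta/2$, we get $\zeta\lesssim\eta\tau2^{-|j|}$. Moreover $\norm{f(X)Z}\le\frac52\mu\zeta$ and $\norm{Zf(Y)}\le16h^2\mu\norm Z\le4\mu\zeta$. Hence
\[
\norm{\Pi(f(X)-f(Y))P'_j}\lesssim\eta\tau\mu\,2^{-|j|}.
\]
Summing over $j$ handles the blocks with $|i|\ge|j|$. Those with $|i|<|j|$ are handled by exchanging $X$ and $Y$, which preserves the hypothesis.
\end{proof}

We now claim that
\begin{equation}\label{eq:compare}
\Psi(\eta,\tau)\asymp\Phi_g(\eps,\rho)\quad\text{and}\quad\psi(\eta,\tau)\lesssim\phi_g(\eps,\rho)\qquad\text{whenever }\eta\asymp\eps,\ \tau\asymp\sigma .
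\end{equation}
For the upper bounds on $\Psi$ and $\psi$, take $t=\min\{1,\max\{\sigma,2^{|j|+1}\tau\}\}$. Then $I_j\subseteq[-t,t]$ and $4^{-|j|}\eta\lesssim\eps\rho/t^2$. The term $\eta\tau\mu$ is bounded by taking $t=\max\{\sigma,|x|\}$.

Conversely, let $t\ge\sigma$, and let $X,Y$ have spectra in $[-t,t]$ with $\norm{X-Y}\le\eps\rho/t^2$. Then $\norm{X^a(Y-X)Y^b}\le\eps\sigma^{a+b}$, so Lemma~\ref{lem:bands} bounds the first term of Eq.~\eqref{eq:Phi} by a multiple of $\Psi$. The second term is $\lesssim\eta\tau\mu$, because $|f|\lesssim\mu t^2$ on $[-t,t]$. This proves Eq.~\eqref{eq:compare}.

Proposition~\ref{prop:upper} follows from Lemma~\ref{lem:bands} with $(\eta,\tau)=(\eps,\sigma)$. Eq.~\eqref{eq:compare} also shows that changing $\eps$ and $\rho$ by bounded factors changes $\Phi_g$ by a bounded factor.\qed

\subsection{Proof of Proposition \ref{prop:lower}}
Write $d-r=e_1+e_2$ with integers $|e_1-e_2|\le1$, and put
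\[
\eta=\frac rd,\qquad q=\frac kd,\qquad c=\sqrt{(1-\eta)q},\qquad\kappa_a=\frac{e_a}{d-r},\qquad c_a=c\sqrt{\kappa_a}.
\]
Admissibility gives $\eta\le c\le1/100$ and $\kappa_a\in[1/3,2/3]$. A \emph{model} is a matrix
\[
M(F)=\begin{pmatrix}F&c_1\I&c_2\I\\c_1\I&T_1&0\\c_2\I&0&T_2\end{pmatrix},\qquad\norm F\le\eta,\quad\norm{T_1},\norm{T_2}\le1-q,
\]
with symmetric blocks of any size $n\times n$. Let $\M$ be the supremum of $\norm{f(M(F))-f(M(F'))}$ over pairs of models with the same $T_1,T_2$. The next proof shows that models have norm at most one, so $\M$ is well defined. We first realise models by graphs, and then show that $\M\gtrsim\Psi(\eta,c/64)$.

\begin{lemm}\label{lem:realise}
The supremum of the filter distance over pairs of $d$-regular graphs with the structure described in Proposition~\ref{prop:lower} is at least $\M$.
\end{lemm}
\begin{proof}
\emph{From matrices to permutations.} Let $K$ be any of $F/\eta$, $F'/\eta$, $T_1/(1-q)$ and $T_2/(1-q)$. The matrix
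\[
O=\begin{pmatrix}K&-(\I-K^2)^{1/2}\\(\I-K^2)^{1/2}&K\end{pmatrix}
\]
is orthogonal, and $(O+O^T)/2=K\oplus K$. Let $p_1,p_2,\dots$ be independent standard Gaussian vectors in $\R^{2n}$, and let $Z_m$ have rows $p_i^T/\sqrt m$ for $i\le m$. Almost surely $Z_m^TZ_m\to\I$, and the empirical measures of $(p_i)$ and $(O^Tp_i)$ both converge to the Gaussian measure, weakly and in second moment. They therefore converge in the quadratic Wasserstein distance \cite[Theorem 6.9]{villani}. Fix an outcome for which this holds for all four choices of $K$.

By Birkhoff's theorem, two uniform measures on $m$ points have an optimal coupling given by a permutation. So there are permutation matrices $\Pi$ with $\norm{\Pi Z_m-Z_mO}_F\to0$. Multiplying by $\Pi^T$ and $O^T$ gives $\norm{\Pi^TZ_m-Z_mO^T}_F\to0$ as well. Let $\iota$ consist of the first $n$ columns of $Z_m$, and let $H=(\Pi+\Pi^T)/2$. Then
\[
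\iota^T\iota\to\I,\qquad\norm{H\iota-\iota K}\to0 .
\]
Denote the four matrices $H$ by $H_0,H_0',H_1,H_2$. They share the same $\iota$, and they are symmetric with entries in $\{0,\frac12,1\}$ and row sums one.

\emph{From permutations to graphs.} For each index $i\le m$ take disjoint cells $\V_{0,i},\V_{1,i},\V_{2,i}$ of sizes $2rk$, $2re_1$, $2re_2$. Let $\V_0=\bigcup_i\V_{0,i}$. The graph $\G$ has the following edges, for $a=1,2$:
\begin{itemize}
\item between $\V_{0,i}$ and $\V_{a,i}$, a union of $2r$ disjoint complete bipartite graphs with sides $k$ and $e_a$;
\item between $\V_{a,i}$ and $\V_{a,j}$, a regular bipartite graph of degree $(d-k)(H_a)_{ij}$;
\item between $\V_{0,i}$ and $\V_{0,j}$, a regular bipartite graph of degree $r(H_0)_{ij}$.
\end{itemize}
For $i=j$, the last two items mean a regular graph inside the cell. All these simple graphs exist, because the prescribed degrees are integers and the cell sizes are even and exceed them. Define $\G_p$ by using $H'_0$ in the last item and keeping all other edges. Both graphs are $d$-regular and have the required structure.

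Signals that are constant on cells form an invariant subspace of both $\N$ and $\N_p$. In the basis of normalised cell indicators, $\N$ acts as the model $\widehat N$ with diagonal blocks $\eta H_0$, $(1-q)H_1$, $(1-q)H_2$, since $\sqrt{ke_a}/d=c_a$. With $\hat\iota=\iota\oplus\iota\oplus\iota$ we get $\norm{\widehat N\hat\iota-\hat\iota M(F)}\to0$. This implies $\norm{M(F)}\le1$. It also implies $\norm{f(\widehat N)\hat\iota-\hat\iota f(M(F))}\to0$, first for polynomials and then, by uniform approximation, for continuous $f$. The same holds for $\N_p$ and $M(F')$. Letting $m\to\infty$ proves the lemma.
\end{proof}

If $T_1=T_2=T$, the vectors $(u,\sqrt{\kappa_1}v,\sqrt{\kappa_2}v)$ form an invariant subspace for every $F$. On it $M(F)$ acts as the \emph{reduced model} $\left(\begin{smallmatrix}F&c\I\\c\I&T\end{smallmatrix}\right)$. So $\M$ also bounds the change of $f$ between reduced models with the same $T$. The next lemma bounds an operator modulus using only models with $n=1$.

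\begin{lemm}\label{lem:steer}
Let $I\subseteq[-1,1]$ be a closed interval, and let $w,\gamma>0$ with $|I|\le8\gamma$. Suppose that for each $x\in I$ there is a model $M(0)$ with $n=1$ such that $x$ is a simple eigenvalue, its unit eigenvector has first entry at least $w$, and the other eigenvalues are at distance at least $\gamma$ from $I$. Then
\[
\Omega_I(\delta)\le2\M\qquad\text{for }\delta=w^2\min\{\eta,\gamma\}/80 .
\]
The same holds with reduced models in place of models.
\end{lemm}
\begin{proof}
Let $X,Y$ have spectra in $I$ and $\norm{X-Y}\le\delta$. We may assume that $X$ is diagonal. The direct sum of the given models over the eigenvalues of $X$ is, after reordering coordinates, a model $M=M(0)$. Let $\Lambda$ select the first block of coordinates, so that $M(F)=M+\Lambda^TF\Lambda$. There is an orthogonal matrix $(W,W_\perp)$ with
\[
MW=WX,\qquad MW_\perp=W_\perp S,
\]
where the spectrum of $S$ is at distance at least $\gamma$ from $I$. The matrix $U=\Lambda W$ is diagonal with entries at least $w$, and $V=\Lambda W_\perp$ has norm at most one. Let $m$ and $h\le4\gamma$ be the midpoint and half-length of $I$. For any $B$,
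\[
\norm{BY-SB}\ge\norm{(S-m)B}-\norm{B(Y-m)}\ge(h+\gamma)\norm B-h\norm B=\gamma\norm B .
\]
So the map $B\mapsto BY-SB$ has an inverse of norm at most $1/\gamma$.

We look for an $F$ such that $M(F)$ contains an exact copy of $Y$. Put $b=2\delta/(w\gamma)$, so that $b\le w/40$ and $b^2\le\delta/(20\gamma)$. For $\norm B\le b$ define
\[
A=(\I-B^TB)^{1/2},\qquad G=U^{-1}(AY-XA),
\]
and let $B^+$ solve $B^+Y-SB^+=V^TG$. We have $\norm{A-\I}\le b^2$ and
\[
AY-XA=(Y-X)+(A-\I)(Y-m)-(X-m)(A-\I).
\]
Hence $\norm G\le(\delta+8\gamma b^2)/w\le2\delta/w$, and $\norm{B^+}\le b$. By Brouwer's theorem the continuous map $B\mapsto B^+$ has a fixed point. For this $B$, the matrix $W'=WA+W_\perp B$ has orthonormal columns and satisfies
\[
MW'+\Lambda^TG=W'Y,
\]
as one checks by multiplying by $W^T$ and by $W_\perp^T$. The square matrix $\Lambda W'=UA+VB$ has least singular value at least $w(1-b^2)-b\ge w/2$. Put $F=G(\Lambda W')^{-1}$. Then $\norm F\le4\delta/w^2\le\eta$ and $M(F)W'=W'Y$. The matrix $F$ is symmetric, because $(\Lambda W')^TF(\Lambda W')=Y-W'^TMW'$ is.

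It follows that $Af(Y)-f(X)A=W^T\big(f(M(F))-f(M)\big)W'$ has norm at most $\M$. On $I$ we have $|f-f(m)|\le\omega_I(4\gamma)\le5(\gamma/\delta)\Omega_I(\delta)$. Replacing $A$ by $\I$ therefore gives
\[
\norm{f(Y)-f(X)}\le\M+2b^2\cdot5(\gamma/\delta)\,\Omega_I(\delta)\le\M+\tfrac12\Omega_I(\delta).
\]
Take the supremum over $X,Y$, which is finite because $f$ is bounded.
\end{proof}

We now set $\tau=c/64$ and prove
\begin{equation}\label{eq:model}
\Psi(\eta,\tau)\lesssim\M .
\end{equation}
The negative of a model becomes a model on changing the sign of the first block of coordinates. Hence $\M$ is unchanged when $f(x)$ is replaced by $f(-x)$, and each estimate below also holds in reflected form.

\emph{Step 1: the central bands.} The interval $I=[-c/16,c/16]$ contains $I_{-1}$, $I_0$ and $I_1$. For $x\in I$ define numbers $T_1<x<T_2$ by
\[
\frac{c\kappa_1}{x-T_1}=\frac x{2c}+1,\qquad\frac{c\kappa_2}{x-T_2}=\frac x{2c}-1 .
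\]
Then $c/4\le|x-T_a|\le3c/4$. The vector $\big(1,\frac{c_1}{x-T_1},\frac{c_2}{x-T_2}\big)$ is an eigenvector of $M(0)$ with eigenvalue $x$, and its norm is less than $3$. By Cauchy interlacing the other two eigenvalues lie outside $(T_1,T_2)$, so they are at distance at least $c/8$ from $I$. Lemma~\ref{lem:steer} with $w=1/3$ and $\gamma=c/8$ gives $\Omega_I(\eta)\lesssim\M$.

\emph{Step 2: the end of the spectrum.} Consider the $2\times2$ reduced models with $T=1-q$ and $0\le F\le\eta$. As $F$ increases, the top eigenvalue $x$ moves continuously from a value $x_*\ge1-q$ to $1$. The equation $x_*(x_*-1+q)=c^2$ gives $(1-x_*)(x_*+q)=\eta q$, so $1-x_*\le\eta q\le2\eta c^2$. The top eigenvectors are proportional to $(c,x-F)$, so any two of them, normalised, have inner product at least $1/2$.

If $v,v'$ are unit eigenvectors of $M(F),M(F')$ with eigenvalues $x,y$, then evaluating $v^T\big(f(M(F))-f(M(F'))\big)v'$ gives
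\begin{equation}\label{eq:overlap}
|f(x)-f(y)|\,|v^Tv'|\le\M .
\end{equation}
Hence $f$ varies by at most $2\M$ on $[x_*,1]$.

\emph{Step 3: the outer bands.} Let $j\ge2$ and $s=2^{j-2}\tau$. Then $s$ is the left endpoint of $I_j\subseteq[s,8s]$, and $s<1/2$. For $\tau\le x\le x_*$ put $T=x-c^2/x$, which lies in $[-64c,1-q]$. The reduced model $M(0)$ then has eigenvalues $x$ and $-c^2/x<0$. The unit eigenvector for $x$ is
\[
v=(c,x)/\sqrt{c^2+x^2}.
\]
For $x\le8s=2^{j-5}c$ its first entry is at least $2^{-j}$. Apply Lemma~\ref{lem:steer} to $I=I_j\cap[0,x_*]$, with $w=2^{-j}$ and $\gamma=s\ge\eta/64$. This gives $\Omega_I(4^{-j}\eta)\lesssim\M$.

Given $X$ with spectrum in $I_j$, lower every eigenvalue above $x_*$ to $x_*$. By Step 2, this changes $f(X)$ by at most $2\M$ and $X$ by at most $2\eta c^2$. Since $2^{j-1}\tau<1$, we have $c^2\lesssim4^{-j}$. Therefore $\Omega_{I_j}(4^{-j}\eta)\lesssim\M$.

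\emph{Step 4: the mixing term.} The bands with $|j|\le7$ cover $[-2c,2c]$. Steps 1 and 3, together with $f(0)=0$, give $|f|\lesssim(c/\eta)\M$ on that interval.

For $2c\le x\le x_*$ take $T$ and $v$ as in Step 3. Let $y$ be the lower eigenvalue of the reduced model $M(\eta)$, with unit eigenvector $v'$. Then $-c^2/x\le y\le\eta$, so $|y|\le c$. Since $\eta<T$, we have $|v'_1|\ge1/\sqrt2$. The identity $(y-x)v^Tv'=\eta v_1v'_1$ gives $|v^Tv'|\ge\eta c/(4x^2)$. By Eq.~\eqref{eq:overlap},
\[
|f(x)|\le|f(y)|+\frac{4x^2}{\eta c}\M\lesssim\frac{x^2}{\eta c}\M .
\]
Step 2 extends this to $x\in[x_*,1]$. Thus $\eta\tau\mu\lesssim\M$, which completes the proof of Eq.~\eqref{eq:model}.

Since $\eta\asymp\eps$ and $\tau\asymp\sigma$, Proposition~\ref{prop:lower} follows from Lemma~\ref{lem:realise} and Eqs.~\eqref{eq:compare} and~\eqref{eq:model}.\qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:linear}}
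The upper bound follows from Lemma~\ref{lem:error} and Proposition~\ref{prop:upper}. For the lower bound, let $d\ge40000/\min\{\eps,\rho\}$. Choose an even $r\in[\eps d/400,\eps d/200]$, and an integer $k\in[\rho d/20000,\rho d/10000]$ with the parity of $d$. Then $\eta\le\sigma/200\le c\le\sigma/100$, and $(d,r,k)$ is admissible. In the graphs of Proposition~\ref{prop:lower}, each node has at most $2r\le\eps d$ edits. Two steps of the random walk from $\V_0$ end in $\V_0$ with probability $\eta^2+c^2\le\rho$. So the perturbation has type $(\eps,\rho)$, which proves the theorem.

If $g$ is linearly stable with constant $C$, then $\Omega_{[-1,1]}(\eps)\le\Phi_g(\eps,1)\lesssim\W_g(\eps,1)\le5C\eps$ for $\eps\le1/2$. Subdivision extends this to all $\eps$, so $g$ is operator Lipschitz with constant $\lesssim C$. The converse is immediate.\qed

\subsection{Proof of Theorem \ref{thm:single}}
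Put
\[
w(x)=(1+dx^2)^{-1/2},\qquad\Delta_d(x,y)=1+\frac{d\,|x-y|}{w(x)w(y)} .
\]
The quantity \eqref{eq:single} is $\Gamma=\sup_{x,y}|f(x)-f(y)|/\Delta_d(x,y)$.

A single edit has type $(1/d,2/d)$, and $\E=\bP\E+\bQ\E\bP$ has rank at most four. Lemma~\ref{lem:error} and Proposition~\ref{prop:upper} give $\W_g^{\rm one}(d)\lesssim\phi_g(1/d,1/d)$. Now let $t\ge d^{-1/2}$ and $|x|,|y|\le t$. Then $\Delta_d(x,0)\lesssim d^{3/2}t^2$, and $\Delta_d(x,y)\le3$ whenever $|x-y|\le(dt)^{-2}$. Hence $\phi_g(1/d,1/d)\lesssim\Gamma$. It remains to prove
\begin{equation}\label{eq:twopoint}
|f(x)-f(y)|\lesssim\Delta_d(x,y)\,\W^{\rm one}_g(d)\qquad\text{for all }x,y\in[-1,1].
\end{equation}
Call $x$ \emph{$d$-attainable} if there is a sequence of graphs of minimum degree at least $d$, each with a root $u$ of degree $\lesssim d$ and a unit vector $v$, such that $|v(u)|\gtrsim w(x)$ and $\norm{\N v-xv}\to0$.

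\begin{lemm}\label{lem:attain}
The points $0$ and $\pm1$, and all $x$ with $1/d\le|x|\le1-1/d^2$, are $d$-attainable, with absolute constants.
\end{lemm}
\begin{proof}
For $x=1$ use the complete graph on $d+1$ nodes. For $x=0$ use $K_{d,d}$ and the difference of the indicators of two nodes on one side. Passing to the bipartite double cover and the vector $(v,-v)/\sqrt2$ replaces $x$ by $-x$. So let $1/d\le x\le1-1/d^2$, and put $\lambda=1-x$. We build an infinite graph and a decaying function $\varphi$ such that
\begin{equation}\label{eq:eigen}
\sum_{u''\sim u'}\big(x\varphi(u')-\varphi(u'')\big)=0\qquad\text{at every node }u'.
\end{equation}
Take layers $0,1,2,\dots$ of $s$ nodes each, with consecutive layers joined by $b$-regular bipartite graphs. Let $\varphi$ have the value $\varphi_j$ on layer $j$, with $\varphi_0=1$. Layer $j$ receives further edges that depend on an integer $a_j\ge d$, so that Eq.~\eqref{eq:eigen} on that layer takes the form
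\begin{equation}\label{eq:layer}
\sum_{i=j\pm1,\ i\ge0}(x\varphi_j-\varphi_i)=\ell_j(a_j)\,\varphi_j .
\end{equation}

\emph{Case $\lambda\ge1/(100d)$.} Take $s=1000d$ and $b=\lceil16\lambda d\rceil\le116\lambda d$. Put an $a_j$-regular graph inside layer $j$, where $d\le a_j\le900d$. Join a new root $u$ to all of layer $0$ and set $\varphi(u)=1/x$, so that Eq.~\eqref{eq:eigen} holds at $u$. Then $\ell_j(a)=\lambda a/b$ for $j\ge1$, and $\ell_0(a)=\lambda(a+1+1/x)/b$. We have $\ell_j(d)\le3/16$ and $\ell_j(900d)>7$, and the slope of $\ell_j$ is at most $1/(16d)$.

\emph{Case $1/d^2\le\lambda<1/(100d)$.} Here $d>100$. Take $b=1$ and $s=\lceil20\lambda d^2\rceil\le21\lambda d^2\le d$. Join all of layer $j$ to a new clique on $a_j$ nodes, where $d\le a_j\le15d$. The root is any node of layer $0$. Put $\nu(a)=\lambda(a-1+s)/s$, so that
\[
\frac a{21d^2}\le\nu(a)\le\lambda+\frac a{20d^2}\le\frac1d .
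\]
Giving the clique the value $\varphi_j/(1-\nu(a_j))$ satisfies Eq.~\eqref{eq:eigen} there. Then $\ell_j(a)=a\big(\lambda+\frac{\nu(a)}{1-\nu(a)}\big)$. We have $\ell_j(d)\le0.13$, $\ell_j(15d)\ge225/21>7$ and $0<\ell_j'\le4/d$.

In both cases the values of $\ell_j$ at the allowed integers meet every closed subinterval of $[1/4,7]$ of length $1/4$. Write $\varphi_{j+1}=-p_j\varphi_j$. Eq.~\eqref{eq:layer} becomes
\[
\ell_0(a_0)=x+p_0,\qquad\ell_j(a_j)=2x+1/p_{j-1}+p_j\quad(j\ge1).
\]
We can therefore choose $a_0,a_1,\dots$ in turn so that every $p_j\in[1/4,1/2]$. Then $|\varphi_j|\le2^{-j}$.

Delete all layers after layer $n$, together with their cliques. All degrees remain at least $d$. Eq.~\eqref{eq:eigen} now fails only on layer $n$, by an amount tending to zero as $n\to\infty$. So $v=\D^{1/2}\varphi/\norm{\D^{1/2}\varphi}$ satisfies $\norm{\N v-xv}\to0$. Each layer, with its clique if it has one, contains $O(d)$ nodes of degree $O(d)$. Hence the layers contribute $O(d^2)$ in total to $\norm{\D^{1/2}\varphi}^2$. The root contributes $\asymp d/x^2$ in both cases. Thus $v(u)^2\gtrsim1/(1+dx^2)$.
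\end{proof}

\emph{Eq.~\eqref{eq:twopoint} for the points of Lemma~\ref{lem:attain}.} Let $x_1,x_2$ be two such points. Let $\G$ be the disjoint union of their graphs, with roots $u_i$ of degrees $d_i$ and vectors $v_i$. Let $\G_p$ be obtained by adding the edge $u_1u_2$. Below, $o(1)$ refers to the limit along the two sequences of graphs. Put $w_i=w(x_i)$ and
\[
h=|x_1-x_2|+w_1w_2/d,\quad z=x_1+\mathrm{i}h,\quad\bR=(\N-z)^{-1},\quad\bR_p=(\N_p-z)^{-1},\quad m_i=\bR_{u_iu_i}.
\]
Since $\bR_p$ commutes with $f(\N_p)$, we have $\norm{[f(\N),\bR_p]}\le2\W^{\rm one}_g(d)/h$. By polynomial approximation, $f(\N)v_i=f(x_i)v_i+o(1)$. Therefore
\begin{equation}\label{eq:resolvent}
|f(x_1)-f(x_2)|\,|v_1^T\bR_pv_2|\le2\W^{\rm one}_g(d)/h+o(1).
\end{equation}

We first check that $|m_i|\lesssim d$. If $|x_1-x_2|\ge1/d$ or $|x_1|\le2/\sqrt d$, then $h\gtrsim1/d$, and $|m_i|\le1/h$ suffices. Otherwise $h\gtrsim(dx_1)^{-2}$. The spectral measure of $\N$ at $u_i$ has second moment $(\N^2)_{u_iu_i}\le1/d$, so it gives mass at most $4/(dx_1^2)$ to $\{|y|>|x_1|/2\}$. Hence $|m_i|\le2/|x_1|+4/(dx_1^2h)\lesssim d$.

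By Eq.~\eqref{eq:J}, $\J^{-1}(\N_p-z)\J^{-1}$ differs from $\N-z$ only on the two roots, where the difference is
\[
\Sigma=\begin{pmatrix}-z/d_1&(d_1d_2)^{-1/2}\\(d_1d_2)^{-1/2}&-z/d_2\end{pmatrix}.
\]
Since $\bR$ is block diagonal, the Woodbury formula gives
\[
v_1^T\bR_pv_2=-\frac{(\bR\J^{-1}v_1)(u_1)\;(\bR\J^{-1}v_2)(u_2)}{\sqrt{d_1d_2}\,\det\big(\I+\diag(m_1,m_2)\Sigma\big)} .
\]
The determinant is non-zero because $\N_p-z$ is invertible. Its modulus is $\lesssim1$, because $|m_i|\lesssim d$ and $|z|\le3$. Moreover
\[
(\bR\J^{-1}v_i)(u_i)=v_i(u_i)\Big(\frac1{x_i-z}+\big(\sqrt{1+1/d_i}-1\big)m_i\Big)+o(1).
\]
In the bracket, the first term has modulus at least $1/(\sqrt2h)$ and the second at most $1/(4h)$. So $\liminf|v_1^T\bR_pv_2|\gtrsim w_1w_2/(dh^2)$. Since $dh/(w_1w_2)=\Delta_d(x_1,x_2)$, Eq.~\eqref{eq:resolvent} gives Eq.~\eqref{eq:twopoint}.

\emph{The remaining points.} If $0<|x|<1/d$, put $\bar x=0$ and $d'=\lceil1/|x|\rceil$. If $1-1/d^2<|x|<1$, put $\bar x=x/|x|$ and $d'=\lceil(1-|x|)^{-1/2}\rceil$. In both cases $d'\ge d$, Lemma~\ref{lem:attain} with $d'$ applies to $x$ and $\bar x$, and $\Delta_{d'}(x,\bar x)\le9$. By the case just proved,
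\[
|f(x)-f(\bar x)|\lesssim\W^{\rm one}_g(d')\le\W^{\rm one}_g(d).
\]
Also $w(\bar x)\asymp w(x)$ and $|x-\bar x|\le2w(x)^2/d$. Since $1/w$ is $\sqrt d$-Lipschitz, $w(x)/w(y)\le\Delta_d(x,y)$ for every $y$. Hence $\Delta_d(\bar x,y)\lesssim\Delta_d(x,y)$. Replacing $x$, and then $y$, in this way when necessary proves Eq.~\eqref{eq:twopoint} in general.\qed

\subsection{Proof of Theorem \ref{thm:scattered}}
In a scattered perturbation each node has at most one edit and at most two touched neighbours. So it has type $(1/d,2/d)$, and $\W^R_g(d)\lesssim\Phi_g(1/d,1/d)$. The second line of the theorem now follows from Eq.~\eqref{eq:log} and Theorem~\ref{thm:single}.

For the lower bound, use the graphs of Lemma~\ref{lem:realise} with the admissible triple $(10^4d+1,2,1)$. By Eqs.~\eqref{eq:compare} and~\eqref{eq:model}, they can be chosen with filter distance $\gtrsim\Phi_g(1/d,1/d)$. Along an edge of $\G\cup\G_p$, the cell index $i$ either stays fixed or moves by one of four permutations or their inverses. Each index has four nodes in $\V_0$, and each of these has at most four edits. So every edit is within distance $R$ of $O(9^R)$ others.

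Greedy colouring splits the edits into $O(9^R)$ classes, each $R$-scattered in $\G\cup\G_p$. Perform the additions class by class, and then the deletions class by class. Every intermediate graph contains $\G$ or $\G_p$ and is contained in their union. Each step is therefore an $R$-scattered perturbation of a graph of minimum degree at least $d$. The triangle inequality finishes the proof.\qed

\subsection{Proofs of Corollaries \ref{cor:diffusion} and \ref{cor:smooth}}
For $f(x)=x^k$, telescoping gives $\Omega_{[-t,t]}(\delta)\le\min\{2,kt^{k-1}\delta\}$. So Eq.~\eqref{eq:Phi} is $\lesssim\eps$ for $k=1$, is $\lesssim\eps\sigma$ for $k=2$, and is $\lesssim\eps\sigma+\min\{1,k\eps\rho\}$ for $k\ge3$. Summing gives the first claim of Corollary~\ref{cor:diffusion}.

Now let all $\theta_k\ge0$. Since $\min\{1,k\delta\}\le2(1-(1-\delta)^k)$ for $0\le\delta\le1$, the bound is
\[
\lesssim\eps\theta_1+\eps\sigma f(1)+f(1)-f(1-\eps\rho),
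\]
which is the stated expression. Conversely, $t=\sigma$ gives $\phi_g\ge f(\eps)\ge\eps\theta_1$, and $t=1$ gives $\phi_g\ge f(1)-f(1-\eps\rho)+\eps\sigma f(1)$. This proves Corollary~\ref{cor:diffusion}.

For Eq.~\eqref{eq:expansion}, subtract a linear function so that $g'(1)=0$. The function $y\mapsto f(ty)/t^2$ on $[-1,1]$ then has $C^2$ norm $\lesssim\norm{g''}_\infty$. Extend it to a $2\pi$-periodic function with comparable $C^2$ norm. By the Cauchy--Schwarz inequality and Parseval's identity, its Fourier coefficients $a_n$ satisfy $\sum_n|na_n|\lesssim\norm{g''}_\infty$. Since $\norm{e^{\mathrm{i}nX}-e^{\mathrm{i}nY}}\le|n|\norm{X-Y}$, we obtain $\Omega_{[-t,t]}(\delta)\lesssim\norm{g''}_\infty t\delta$. Also $|f|\le\norm{g''}_\infty t^2$ on $[-t,t]$. Hence $\Phi_g\lesssim\norm{g''}_\infty\eps\sigma$, and Theorem~\ref{thm:main} gives Eq.~\eqref{eq:expansion}.

By Theorem~\ref{thm:single}, taking $t=1$ and $t=d^{-1/2}$ in $\phi_g$,
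\[
\W(d)\gtrsim d^{-3/2}\max|f|+\omega_{[-1,1]}(d^{-2})+|f(1/d)| .
\]
This gives item 1, the lower bounds in item 2, and necessity in item 3. The upper bounds in item 2 follow from Eq.~\eqref{eq:expansion}. For sufficiency in item 3, use a smooth cutoff to write $f=f_1+f_2$, where $f_1\in C^2$, and $f_2$ is $\beta$-H\"older and vanishes on some $[-t_0,t_0]$. The part $f_1$ contributes $O(1/d)$. For $f_2$, only $t>t_0$ matters in Eq.~\eqref{eq:Phi}, and Eq.~\eqref{eq:ap} gives $O(d^{-2\beta}+d^{-3/2})$.\qed

\subsection{Proof of Proposition \ref{prop:gcn}}
The lower bound is the monomial case of Corollary~\ref{cor:diffusion}, with $\chi$ and all $\Theta_k$ equal to the identity. For the upper bound, note that all features have Frobenius norm at most one, so the change is at most two. Replace $\N$ by $\N_p$ one layer at a time, starting from the first. When layer $k$ is replaced, let $H$ be its input and $Z$ the change in its output. Since $\chi$ acts entrywise,
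\[
\norm{\bP Z}_F\le\norm{\E H}_F,\qquad\norm{\bQ Z}_F\le\norm{\bQ\E\bP H}_F .
\]
For $k=1$, Lemma~\ref{lem:error} bounds these by $5\eps$ and $\eps\sigma$. For $k\ge2$ we have $\norm{\bP H}_F\le\norm{\bP\N_p}\le6\sigma$, which gives the bounds $31\eps\sigma$ and $6\eps\rho$.

If $k<K$, the change after the next layer is at most $\norm{\N Z}_F\le\sigma\norm{\bP Z}_F+\norm{\bQ Z}_F$, and later layers do not increase it. So the first and last layers each contribute $O(\eps\sigma)$ to the output change, and every other layer contributes $O(\eps\rho)$.\qed

\end{document}
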